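# Order-optimal a priori step size bounds for cyclic and simultaneous iterations for $A_iXB_i=F_i$

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much of the convergence region of gradient iterations for $N$ matrix equations $A_iXB_i=F_i$, with a unique solution $X\in\mathbb R^{m\times n}$, can be certified a priori. An a priori rule is a deterministic rule that sees the $B_i$, but only a summary of the $A_i$ of length $o(m^2)$ bits. The usual formulas in norms and eigenvalues are of this kind. For the simultaneous method we give a rule that is always within a factor $\sqrt N$ of the exact threshold, and we prove that this order is optimal in the worst case. For the initial convergence interval of the cyclic method the optimal order is $N^2$, and it is attained by the bound of Tang, Peng and Yue. Already for two equations, no a priori rule approximates the simultaneous threshold arbitrarily well. The proof also shows that the space of two-dimensional operator spaces is not separable, the case left open by the theorem of Junge and Pisier.

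**Keywords** Linear matrix equations · Convergence region · Cyclic iteration · Simultaneous iteration · Operator spaces

## 1 Introduction

Linear matrix equations arise in control theory and image restoration. Since the work of Ding and Chen [1], gradient iterations have been a standard way to solve them without forming Kronecker products. We study the system

$$A_iXB_i=F_i,\qquad i=1,\dots,N, \tag{1.1}$$

where $A_i\in\mathbb R^{p_i\times m}$ and $B_i\in\mathbb R^{n\times q_i}$ are nonzero. Throughout, (1.1) is assumed to have exactly one solution. The simultaneous method is

$$X(k)=X(k-1)+\mu\sum_{i=1}^N A_i^T\big(F_i-A_iX(k-1)B_i\big)B_i^T. \tag{1.2}$$

The cyclic method uses one equation per step:

$$X(k)=X(k-1)+\mu A_i^T\big(F_i-A_iX(k-1)B_i\big)B_i^T,\qquad i\equiv k \pmod N. \tag{1.3}$$

Put $P_i=A_i^TA_i$, $Q_i=B_iB_i^T$ and $L=\max_i\rho(P_i)\rho(Q_i)$, where $\rho$ is the spectral radius. The method (1.2) converges when $\mu>0$ is below any of

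$$\frac{2}{\rho(\sum_iP_i)\,\rho(\sum_iQ_i)},\qquad \frac{2}{\sum_i\rho(P_i)\rho(Q_i)},\qquad \frac{2}{NL}. \tag{1.4}$$

Ding, Liu and Ding [2] proved the first bound, and saw in experiments that larger steps also work. Prompted by this observation, Tang, Peng and Yue [3] gave the other two; the third is their Algorithm 3 with equal weights. They also proved that (1.3) converges for $0<\mu<2/L$. All three bounds in (1.4) can be too small by a factor $N/2$ on the same system (Example 7.1).

The exact threshold for (1.2) is $2/\rho(\sum_iP_i\otimes Q_i)$; see Zhou, Duan and Li [4] for criteria of this type. It requires an eigenvalue of a matrix of order $mn$. That eigenvalue can be estimated by a power iteration on full $m\times n$ matrices, but (1.4) needs only a few numbers computed from each side separately. This leaves open whether a better formula of the same kind could remove the conservatism.

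We answer this question up to absolute constants. The *loss* of a rule is the worst-case ratio of the true threshold to the certified one. For deterministic rules that use $o(m^2)$ bits about the $A_i$ (Definition 2.1), we prove the following.

1. For the simultaneous method, the least possible loss lies between $\sqrt N/100$ and $\sqrt N$. If the summary length is independent of the dimension, the lower bound improves to $(\frac14-o(1))\sqrt N$ as $N\to\infty$.
2. For the simultaneous method and every $N\ge2$, the loss is at least an absolute constant greater than one.
3. For the initial convergence interval of the cyclic method, the bound $2/L$ has loss at most $4.2N^2$. For $N\ge6$, every rule has loss at least $4(N-4)^2/\pi^2$.

The closest earlier work is in operator space theory. Junge and Pisier [5] used tuples of unitaries whose Kronecker sums are large for matched pairs and small for all other pairs. They deduced that the space $OS_N$ of $N$-dimensional operator spaces is not separable for $N>2$. Pisier [6] obtained exponentially large families of this kind with a fixed relative gap. The factor $\sqrt N$ also occurs in his bound for the distance to the operator Hilbert space [7].

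We borrow the matched-pair strategy from these works. Our terms, however, must be positive semidefinite, and shifting symmetric unitaries to make them positive leaves only a bounded gap. We construct positive families with a gap of order $\sqrt N$ and a size exponential in $m^2$. We then compress them to two terms, which also gives the nonseparability of $OS_2$. We know of no earlier proof of that case.

Section 2 collects definitions and tools. Section 3 presents the new rule, and Section 4 proves that its order is optimal. Section 5 treats two equations and Section 6 the cyclic method. Examples and conclusions follow in Sections 7 and 8.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle X,Y\rangle=\operatorname{tr}(Y^TX)$, and $\preceq$ for the semidefinite order. For tuples $P=(P_i)$ and $Q=(Q_i)$ of positive semidefinite matrices, let

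$$H_i=P_i\otimes Q_i,\qquad H=\sum_iH_i,\qquad \Lambda=\Lambda(P,Q)=\|H\|=\max_{\|X\|_F=1}\sum_i\operatorname{tr}(X^TP_iXQ_i).$$

Then $L\le\Lambda\le NL$, and uniqueness of the solution means $H\succ0$.

One step of (1.2) multiplies the vectorized error by $I-\mu H$. One sweep of (1.3) multiplies it by

$$T(\mu)=(I-\mu H_N)\cdots(I-\mu H_1).$$

The largest intervals $(0,\bar\mu)$ on which the methods converge to the solution from every start therefore have right endpoints

$$\mu_{\rm sim}=2/\Lambda,\qquad \mu_{\rm cyc}=\sup\{\bar\mu:\ \rho(T(\mu))<1\text{ for all }0<\mu<\bar\mu\}.$$

**Definition 2.1** Fix $N$, and let $\mu_*$ be $\mu_{\rm sim}$ or $\mu_{\rm cyc}$. A *summary of length $b(m)$* assigns to each $A=(A_1,\dots,A_N)$ the sizes of the $A_i$, the exponents $\lfloor\log_2\|A_i\|\rfloor$, and an arbitrary string of $b(m)$ bits. A *rule* is a positive function $R(A,B)$ that depends on $A$ only through its summary and satisfies $R\le\mu_*$ for every system. Its *loss* is $\sup\mu_*/R$, taken over systems of all sizes.

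We place no limit on the work spent on the summary or on the use of $B$. After rounding, the bounds (1.4) and $2/L$ are rules with $b$ independent of the dimension. The rounding costs a factor arbitrarily close to one.

All our lower bounds rest on the following observation.

**Lemma 2.1** *Let $A^{(j)},B^{(j)}$, $1\le j\le M$, be tuples such that every pair $(A^{(j)},B^{(k)})$ has $H\succ0$, and*

$$\mu_*(A^{(j)},B^{(k)})\ge\gamma\,\mu_*(A^{(k)},B^{(k)})\qquad(j\ne k).$$

*If the summary used by a rule takes fewer than $M$ values on the $A^{(j)}$, then its loss is at least $\gamma$.*

*Proof* Some $j\neq k$ have the same summary. Hence $R(A^{(j)},B^{(k)})=R(A^{(k)},B^{(k)})\le\mu_*(A^{(k)},B^{(k)})$. □

When we specify only $P_i$ and $Q_i$, we take $A_i=P_i^{1/2}$ and $B_i=Q_i^{1/2}$. The next two lemmas are known.

**Lemma 2.2** ([8]) *If $F$ is a square matrix polynomial, then the maximum of $\rho(F(z))$ over a closed disc is attained on its boundary.*

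**Lemma 2.3** ([9]) *If $f$ is a $\kappa$-Lipschitz function of independent standard Gaussian variables, then $\Pr(f>\mathbb Ef+t)\le e^{-t^2/(2\kappa^2)}$ for $t>0$. A standard Gaussian $p\times q$ matrix $G$ satisfies $\mathbb E\|G\|\le\sqrt p+\sqrt q$.*

We also need a real version of an estimate of Haagerup and Thorbjørnsen [10]. We include the moment comparison argument, which follows [10, 11].

**Lemma 2.4** *Let $G_k$ be finitely many independent standard Gaussian $p\times p$ matrices. Let $a_k$ be fixed real matrices of a common size, with at most $p^2$ columns. Put*

$$S=\sum_kG_k\otimes a_k,\qquad \sigma^2=\max\Big\{\Big\|\sum_k a_k^Ta_k\Big\|,\Big\|\sum_k a_ka_k^T\Big\|\Big\},\qquad s=\lceil\sqrt p\,\rceil.$$

*Then $(\mathbb E\|S\|^{2s})^{1/s}\le(4+o(1))p\sigma^2$ as $p\to\infty$, uniformly in the $a_k$.*

*Proof* By Wick's formula,

$$\mathbb E\operatorname{tr}(S^TS)^s=\sum_\pi w_\pi\operatorname{tr}a_\pi,\qquad a_\pi=\sum a_{k_1}^Ta_{k_2}\cdots a_{k_{2s-1}}^Ta_{k_{2s}}.$$

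Here $\pi$ runs over the pairings of $\{1,\dots,2s\}$, and the second sum is over indices that agree on each pair. The weights $w_\pi$ are nonnegative, and their sum is $\mathbb E\operatorname{tr}(G_1^TG_1)^s$.

Read the product in $a_\pi$ from right to left, and give each pair its own auxiliary tensor factor. At the first member of a pair, apply $x\mapsto\sum_ke_k\otimes b_kx$. At the second, apply $e_k\otimes x\mapsto b_kx$. In each case $b_k$ is $a_k$ or $a_k^T$, according to the position. This writes $a_\pi$ as a product of $2s$ operators of norm at most $\sigma$. Hence $|\operatorname{tr}a_\pi|\le p^2\sigma^{2s}$, and

$$\mathbb E\|S\|^{2s}\le p^3\sigma^{2s}\,\mathbb E\|G_1\|^{2s}.$$

Lemma 2.3 gives $(\mathbb E\|G_1\|^{2s})^{1/(2s)}\le2\sqrt p+O(\sqrt s)$. Since $p^{3/s}\to1$, the claim follows. □

## 3 A new step size rule

The rule combines a weighted Cauchy–Schwarz inequality, the one behind the Haagerup tensor norm [7], with weights chosen as in optimal experimental design [12].

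---

**Algorithm 1** Step size for the simultaneous method

1. Find $Z\succeq0$ of order $m$, with $\operatorname{tr}Z=1$, that maximizes the concave function $\sum_i\log\operatorname{tr}(ZP_i^2)$.
2. Set $c_i=\operatorname{tr}(ZP_i^2)$ for $i=1,\dots,N$.
3. Set $\widehat L=\big(N\rho(\sum_ic_iQ_i^2)\big)^{1/2}$, and run (1.2) with $0<\mu<2/\widehat L$.

---

Only the $N$ numbers $c_i$ pass from the left coefficients to the right ones.

**Theorem 3.1** *For every system (1.1),*

$$\Lambda\le\widehat L\le\sqrt{NL\Lambda}\le\min\{\sqrt N\,\Lambda,\ NL\}. \tag{3.1}$$

*For $0<\varepsilon\le1/2$, rounding the $c_i$ gives a rule with summary length $O(N\log(N/\varepsilon))$ and loss at most $(1+\varepsilon)\sqrt N$.*

*Proof* The product $\prod_i\operatorname{tr}(ZP_i^2)$ is positive at $Z=I/m$. Thus a maximizer exists and all $c_i>0$. For a unit vector $u$, the derivative of the objective in the direction $uu^T-Z$ is $\sum_iu^TP_i^2u/c_i-N$, and it is nonpositive. Therefore

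$$\sum_iP_i^2/c_i\preceq NI. \tag{3.2}$$

For every $X$, it follows that

$$\sum_i\langle P_iX,XQ_i\rangle\le\Big(\sum_i\frac{\|P_iX\|_F^2}{c_i}\Big)^{1/2}\Big(\sum_ic_i\|XQ_i\|_F^2\Big)^{1/2}\le\widehat L\|X\|_F^2.$$

This proves $\Lambda\le\widehat L$.

Let $v$ be a unit leading eigenvector of $\sum_ic_iQ_i^2$. Since $H_i^2\preceq LH_i$,

$$\frac{\widehat L^2}{N}=\operatorname{tr}\Big((Z\otimes vv^T)\sum_iH_i^2\Big)\le L\Lambda .$$

The last inequality in (3.1) follows from $L\le\Lambda\le NL$.

By (3.2), $\|A_i\|^4/N\le c_i\le\|A_i\|^4$. Given the exponent of $\|A_i\|$, we can therefore round $c_i$ upward within a factor $1+\varepsilon$ using $O(\log(N/\varepsilon))$ bits. This increases $\widehat L$ by at most the same factor. □

*Remark 3.1* Step 1 need not be solved exactly. For any feasible $Z$ with all $c_i>0$, replace $N$ in step 3 by $\theta=\rho(\sum_iP_i^2/c_i)$. The same proof gives $\Lambda\le\widehat L\le\sqrt{\theta L\Lambda}$.

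## 4 Simultaneous iterative method

We now construct the family required by Lemma 2.1.

**Lemma 4.1** *Fix an integer $\ell\ge100$ and let $K=\ell^2$. For every sufficiently large multiple $n$ of $\ell$, there are more than $2^{n^2/(8\ell)}$ tuples $P^{(j)}$, each consisting of $K$ symmetric matrices of order $n$, such that*

$$\Lambda(P^{(j)},P^{(j)})\ge\ell,\qquad \Lambda(P^{(j)},P^{(k)})\le85\quad(j\ne k). \tag{4.1}$$

*Each matrix $P_i$ in each tuple satisfies*

$$P_i\succeq I/\ell,\qquad 1\le\|P_i\|\le2,\qquad \operatorname{tr}P_i\le\frac{9n}{4\ell},\qquad \operatorname{tr}P_i^2\ge\frac n\ell. \tag{4.2}$$

*There is also an infinite sequence of tuples, of increasing orders, satisfying (4.1) and (4.2).*

*Proof* Write $n=\ell p$. All limits are for $p\to\infty$ with $\ell$ fixed. Let $C_1,\dots,C_K$ be $p\times n$ matrices with independent $\mathcal N(0,1/n)$ entries, and put $W_i=C_i^TC_i$. Define

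$$h(W)=\max\Big\{\max_i\|W_i\|,\ \frac1\ell\Big\|\sum_iW_i\Big\|\Big\},\qquad h_\ell=(1+\ell^{-1/2})^2 .$$

Apply Lemma 2.3 to each $C_i$ and to their $\ell n\times n$ stack. It gives $h(W)\le h_\ell+o(1)$ with probability tending to one, and $\mathbb Eh(W)\le h_\ell+o(1)$. Also $\operatorname{tr}W_i/p\to1$ in probability.

*Step 1: a random tuple against a fixed one.* Let $W_i'=C_i'^TC_i'$ be fixed, of order at most $n$. Split $\sqrt n\,C_i$ into $\ell$ square blocks $G_{ij}$. Put $a_{ij}=e_ie_j^T\otimes C_i'$, with $e_i\in\mathbb R^K$ and $e_j\in\mathbb R^\ell$.

Up to permutations, $S=\sum G_{ij}\otimes a_{ij}$ is the stack of the matrices $\sqrt n\,C_i\otimes C_i'$. Thus $\|S\|^2=n\Lambda(W,W')$. Moreover,

$$\sum_{i,j} a_{ij}^Ta_{ij}=I_\ell\otimes\sum_iW_i',\qquad \sum_{i,j} a_{ij}a_{ij}^T=\ell\sum_ie_ie_i^T\otimes C_i'C_i'^T.$$

So $\sigma^2=\ell h(W')$, and Lemma 2.4 yields

$$\big(\mathbb E\,\Lambda(W,W')^s\big)^{1/s}\le(4+o(1))\,h(W'),\qquad s=\lceil\sqrt p\,\rceil. \tag{4.3}$$

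So far we have not used $\ell\ge100$.

*Step 2: a tuple against itself, on matrices of low rank.* Call $W$ *regular* if $h(W)\le5/4$, if $\operatorname{tr}W_i\ge p(1-1/\ell)$ for all $i$, and if

$$\sum_i\operatorname{tr}(W_iYW_iY)\le36\|Y\|_F^2\qquad\text{whenever }Y\succeq0,\ \operatorname{rank}Y\le p. \tag{4.4}$$

We claim that $W$ is regular with probability at least $1/4$ for large $p$. The first two conditions hold with probability tending to one, because $h_\ell\le1.21$.

Let $\|Y\|_F=1$, and let $g_{ia}^T$ be the rows of $C_i$. The left side of (4.4) is $\sum_{i,a,b}(g_{ia}^TYg_{ib})^2$. If $J$ is a uniformly random subset of $\{1,\dots,p\}$, the terms with $a\ne b$ sum to

$$4\,\mathbb E_J\sum_i\sum_{a\in J,\ b\notin J}(g_{ia}^TYg_{ib})^2 .$$

For fixed $J$, we may replace the rows with $b\notin J$ by those of an independent copy $C'$ without changing the distribution. The supremum over $Y$ of the resulting double sum is at most $\Lambda(W,W')$. By (4.3), its mean is less than $5$ for large $p$. Markov's inequality now shows that, with probability at least $1/3$, the terms with $a\neq b$ sum to at most $30$ for all $Y$.

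For the terms with $a=b$, relabel the rows as $g_1,\dots,g_{\ell n}$. Let $\Gamma$ be the Gram matrix of the independent centered matrices $E_k=g_kg_k^T-I/n$. We have $g_k^TYg_k=\langle E_k,Y\rangle+\operatorname{tr}Y/n$ and $\operatorname{tr}Y\le\sqrt p$. Hence

$$\Big(\sum_k(g_k^TYg_k)^2\Big)^{1/2}\le\|\Gamma\|^{1/2}+1. \tag{4.5}$$

The diagonal entries of $\Gamma$ tend to one, uniformly in probability. Let $\Gamma^\circ$ be its off-diagonal part, and expand $\mathbb E\operatorname{tr}(\Gamma^\circ)^4$.

- The covariance of $E_k$ is $2n^{-2}$ times the identity on symmetric matrices. Each term with four distinct indices is therefore at most $n^2(2n^{-2})^4$.
- There are $O(n^3)$ other terms. By Hölder's inequality each is at most $\mathbb E\Gamma_{12}^4$. This is $O(n^{-4})$, since $\Gamma_{12}=(g_1^Tg_2)^2-(\|g_1\|^2+\|g_2\|^2-1)/n$.

Thus $\mathbb E\operatorname{tr}(\Gamma^\circ)^4=O(1/n)$, and $\|\Gamma\|\to1$ in probability. By (4.5), the terms with $a=b$ sum to at most $6$ with probability tending to one. This proves the claim.

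*Step 3: most regular pairs have a small norm.* Fix a regular $W'$ of order $n$. Consider the seminorm

$$\phi(X)=\Big(\sum_i\|C_iXC_i'^T\|_F^2\Big)^{1/2},$$

whose maximum over $\|X\|_F\le1$ is $\Lambda(W,W')^{1/2}$. Put

$$f=\max\{\phi(X):\ \|X\|_F\le1,\ \|X\|\le p^{-1/2}\}.$$

By (4.3), $\mathbb Ef\le5/2$ for large $p$. As a function of the standard Gaussian entries of the $\sqrt n\,C_i$, it has Lipschitz constant at most $(5/(4np))^{1/2}$. Lemma 2.3 gives

$$\Pr(f>3)\le e^{-np/10}. \tag{4.6}$$

Suppose that $W$ is regular and $f\le3$. If $X$ has rank at most $p$ and thin singular value decomposition $U\Sigma V^T$, then

$$\phi(X)^2=\sum_i\big\langle\Sigma^{1/2}U^TW_iU\Sigma^{1/2},\ \Sigma^{1/2}V^TW_i'V\Sigma^{1/2}\big\rangle\le36\|X\|_F^2 .$$

The inequality follows from Cauchy–Schwarz and (4.4), applied to $W$ with $Y=U\Sigma U^T$ and to $W'$ with $Y=V\Sigma V^T$.

Split an arbitrary $X$ with $\|X\|_F=1$ into the part carrying its $p$ largest singular values and a remainder. The remainder has spectral norm at most $p^{-1/2}$. Therefore $\phi(X)\le6+3$, and $\Lambda(W,W')\le81$.

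*Step 4: selection.* Choose regular tuples one at a time. Suppose fewer than $\frac14e^{np/10}$ have been chosen. By Step 2 and (4.6), there is another regular tuple with $\Lambda\le81$ against all of them. We thus obtain at least $\frac14e^{n^2/(10\ell)}$ tuples, which exceeds $2^{n^2/(8\ell)}$ for large $n$.

For the infinite sequence, increase $p$ at each stage. By (4.3) and Markov's inequality, $\Lambda\le81$ holds against the finitely many earlier tuples with probability tending to one. Step 2 again supplies a regular choice.

Finally put $P_i=W_i+I/\ell$. For different tuples,

$$\Lambda(P,P')\le81+\tfrac54+\tfrac54+1<85.$$

Since $\operatorname{rank}W_i\le p$, we have $\operatorname{tr}W_i\le p\|W_i\|$ and $\operatorname{tr}W_i^2\ge(\operatorname{tr}W_i)^2/p$. With regularity, these give the first three conditions in (4.2), and

$$\operatorname{tr}P_i^2\ge p\Big[\Big(1-\frac1\ell\Big)^2+\frac2\ell\Big(1-\frac1\ell\Big)+\frac1\ell\Big]\ge p.$$

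Testing with $X=I/\sqrt n$ gives $\Lambda(P,P)\ge Kp/n=\ell$. □

**Theorem 4.1** *Consider a rule for the simultaneous method with $N$ equations and summary length $b(m)$.*

*(i) If $b(m)\le m^2/(8\sqrt N)$ for all large $m$, its loss is at least $\sqrt N/100$.*

*(ii) If $b$ is bounded, its loss is at least $\ell/\big(4(1+\ell^{-1/2})^2\big)$, where $\ell=\lfloor\sqrt N\rfloor$.*

*Proof* (i) Every loss is at least one, so assume $N\ge10^4$. Take the tuples of Lemma 4.1 with $\ell=\lfloor\sqrt N\rfloor$ on both sides. Append $N-\ell^2$ equations with $A_i=I$ and $B_i=N^{-1/2}I$, which raise $\Lambda$ by less than one.

By (4.2), all pairs have $H\succ0$ and all exponents in the summary are zero. Lemma 2.1 gives a loss of at least $\ell/86\ge\sqrt N/100$.

(ii) Let $b\le b_0$. Draw a fixed number $M>2^{b_0}3^N$ of independent Gaussian tuples $W^{(j)}$ as above. By (4.3) and Markov's inequality, with probability tending to one,

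$$\Lambda(W^{(j)},W^{(k)})\le4h_\ell+o(1)\qquad(j\ne k).$$

Testing with $I/\sqrt n$ gives $\Lambda(W^{(j)},W^{(j)})\ge\ell-o(1)$. Also $1-o(1)\le\|W_i^{(j)}\|\le4+o(1)$.

Put $P_i=W_i+I/p$, and append $N-\ell^2$ equations with $A_i=I$ and $B_i=I/p$. This makes $H$ positive definite and changes the estimates by $o(1)$. Each exponent takes at most three values. Apply Lemma 2.1 and let $p\to\infty$. □

The loss shows in the speed of convergence, and the weights allowed in [3, Algorithm 3] do not remove it.

**Corollary 4.1** *Let $N=\ell^2$ with $\ell\ge100$. Suppose that steps $\mu_1,\dots,\mu_N\ge0$, one for each term of (1.2), are computed from $B$ and a summary as in Theorem 4.1(i). Suppose also that the resulting method converges for every system. Then on some system with $I\preceq H\preceq85I$ its iteration matrix has spectral radius at least $1-11/\sqrt N$. On that system, the common step $1/43$ gives spectral radius at most $42/43$.*

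*Proof* Take two tuples $P\ne P'$ of Lemma 4.1 with the same summary, and let $Q=P'$. The systems $(P',Q)$ and $(P,Q)$ receive the same steps. Convergence on the first, tested with $X=I/\sqrt n$, forces $\sum_i\mu_i<2\ell$.

For the second, $I\preceq H\preceq85I$ by (4.1) and (4.2). The smallest eigenvalue of $\sum_i\mu_iP_i\otimes Q_i$ is at most its normalized trace. This is at most $2\ell\,(9/(4\ell))^2<11/\ell$. □

## 5 Two equations

For one equation, $2/L$ is the exact threshold. We show that two equations already reproduce the obstruction of Section 4. The tool is a Schur complement argument, known in spectral theory as the Birman–Schwinger principle.

**Lemma 5.1** *Fix $K\ge1$ and $0\le t_0<t_1$. There are $\varepsilon\in(0,1/2)$ and a map $P\mapsto\widehat P=(\widehat P_1,\widehat P_2)$ with the following properties. It takes $K$-tuples of positive semidefinite matrices of any order $n$, with norms at most $2$, to positive semidefinite pairs of order $(K+1)n$. For any two such tuples, possibly of different orders,*

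$$\Lambda(P,Q)\ge t_1\ \Rightarrow\ \Lambda(\widehat P,\widehat Q)\ge1,\qquad \Lambda(P,Q)\le t_0\ \Rightarrow\ \Lambda(\widehat P,\widehat Q)\le1-\varepsilon .$$

*The matrix $\widehat P_1$ is invertible and $\widehat P_2$ is singular. Their norms lie between positive constants independent of $n$ and $P$.*

*Proof* Choose $0<d_0<\dots<d_K\le1/2$. The matrix $\Omega$ with entries

$$\Omega_{ab}=\frac1{1-d_ad_b}=\sum_{k\ge0}d_a^kd_b^k$$

is positive definite, because the Vandermonde matrix of the $d_a$ is invertible. Choose $v_0,\dots,v_K$ with $v_i^T\Omega v_j=\delta_{ij}$, where $v_0$ is a positive multiple of $(1,\dots,1)^T$.

Take $\beta>0$ so small that $\alpha=(1-\beta^2t_1)^{1/2}$ satisfies $\alpha v_{0a}>2\beta\sum_{i\ge1}|v_{ia}|$ for every $a$. Then the matrices

$$M_a=\alpha v_{0a}I+\beta\sum_{i=1}^Kv_{ia}P_i,\qquad a=0,\dots,K,$$

have their eigenvalues in a fixed compact subinterval of $(0,\infty)$. Let $U$ be the stack of $M_0^{1/2},\dots,M_K^{1/2}$, and set

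$$\widehat P_1=\operatorname{diag}(d_0,\dots,d_K)\otimes I_n,\qquad \widehat P_2=UU^T .$$

We have $\operatorname{rank}\widehat P_2=n$ and $\|\widehat P_2\|=\|\sum_aM_a\|$. This proves the last two assertions.

Define $M_a'$ and $U'$ from $Q$ in the same way, and put $V=U\otimes U'$. For $\lambda\ge1/2$, the matrix $\Delta=\lambda I-\widehat P_1\otimes\widehat Q_1$ is positive definite. Hence $\Lambda(\widehat P,\widehat Q)<\lambda$ is equivalent to $VV^T\prec\Delta$, and so to

$$\Psi(\lambda):=V^T\Delta^{-1}V=\sum_{a,b}\frac{M_a\otimes M_b'}{\lambda-d_ad_b}\prec I. \tag{5.1}$$

At $\lambda=1$, the choice of the $v_i$ cancels all mixed terms:

$$\Psi(1)=\alpha^2I+\beta^2\sum_{i=1}^KP_i\otimes Q_i,\qquad \|\Psi(1)\|=1+\beta^2\big(\Lambda(P,Q)-t_1\big).$$

If $\Lambda(P,Q)\ge t_1$, then (5.1) fails at $\lambda=1$. If $\Lambda(P,Q)\le t_0$, then $\|\Psi(1)\|\le1-\beta^2(t_1-t_0)$. The function $\Psi$ is Lipschitz on $[1/2,1]$, with a constant independent of the tuples and their orders. So in this case (5.1) holds at $\lambda=1-\varepsilon$ for a fixed $\varepsilon>0$. □

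Apply Lemma 5.1 to the tuples of Lemma 4.1, with $\ell=100$, $t_0=85$ and $t_1=100$. For an absolute constant $\varepsilon_0>0$, we obtain pairs with

$$\Lambda(\widehat P^{(j)},\widehat P^{(j)})\ge1,\qquad \Lambda(\widehat P^{(j)},\widehat P^{(k)})\le1-\varepsilon_0\quad(j\ne k). \tag{5.2}$$

For infinitely many $n$, there are more than $2^{n^2/800}$ such pairs of order $m=10001n$. This number exceeds $2^{2c_0m^2}$, where $c_0=10^{-12}$. There is also an infinite sequence of such pairs.

**Theorem 5.1** *Let $N\ge2$. Every rule for the simultaneous method with $b(m)\le c_0m^2$ for all large $m$ has loss at least $1/(1-\varepsilon_0)$.*

*Proof* Use the pairs (5.2) on both sides, and append $N-2$ equations with $A_i=I$ and $B_i=\delta I$. Since $\widehat P_1\succ0$, all pairs have $H\succ0$. The number of possible exponents is bounded independently of $m$, so Lemma 2.1 applies for large $m$. Let $\delta\to0$. □

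Recall that an operator space is a closed subspace of the bounded operators on a complex Hilbert space. For a linear map $u$ between operator spaces, $\|u\|_{cb}=\sup_k\|u\otimes\mathrm{id}_{M_k}\|$. The space $OS_2$ of two-dimensional operator spaces carries the metric $\log\inf\|u\|_{cb}\|u^{-1}\|_{cb}$, where $u$ runs over isomorphisms. With (5.2) available, the argument of Junge and Pisier [5] applies in dimension two.

**Corollary 5.1** *The metric space $OS_2$ is not separable.*

*Proof* Take an infinite sequence satisfying (5.2). For nonempty $J\subset\mathbb N$, let $E_J$ be the complex span of $x_i^J=\bigoplus_{j\in J}\widehat P_i^{(j)}$, $i=1,2$. By Lemma 5.1, these two operators are bounded and linearly independent.

Define $u_{JJ'}x_i^J=x_i^{J'}$. If $k\in J'\setminus J$, testing on $\sum_ix_i^J\otimes\widehat P_i^{(k)}$ gives

$$\|u_{JJ'}\|_{cb}\ge1/(1-\varepsilon_0). \tag{5.3}$$

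Suppose $OS_2$ is separable, and fix $1<\theta<1/(1-\varepsilon_0)$. Then there is one space $F$ such that uncountably many $J$ admit an isomorphism $\varphi_J:E_J\to F$ with $\|\varphi_J\|_{cb}\le1$ and $\|\varphi_J^{-1}\|_{cb}\le\theta$.

The bases $(\varphi_Jx_1^J,\varphi_Jx_2^J)$ lie in the separable space $F\times F$. So the basis of some $J$ is the limit of the bases of a sequence $J_r\ne J$. The corresponding changes of basis $w_r:F\to F$, and their inverses, tend to the identity. Since $F$ is finite-dimensional, they do so in the cb norm.

Hence $u_{JJ_r}=\varphi_{J_r}^{-1}w_r\varphi_J$ and its inverse both have cb norm at most $\theta+o(1)$. One of $J\setminus J_r$ and $J_r\setminus J$ is nonempty, so this contradicts (5.3). □

## 6 Cyclic iterative method

We first bound how far the convergence interval can extend beyond $2/L$. For commuting $H_i$, this follows from Markov's inequality for the derivative of a polynomial. In general, convergence controls only the spectral radius of $T(\mu)$, so we use Lemma 2.2.

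**Theorem 6.1** *For every system (1.1),*

$$\mu_{\rm sim}\le\frac2L\le\mu_{\rm cyc}\le\frac{1+e^2}{2}N^2\mu_{\rm sim}.$$

*In particular, the bound $2/L$ has loss less than $4.2N^2$.*

*Proof* The first inequality is $L\le\Lambda$, and the second is [3, Theorem 4.1]. For the third, let $0<\bar\mu<\mu_{\rm cyc}$ and put

$$\mu(z)=-\bar\mu\,\frac{(1-z)^2}{4z}.$$

This map sends the unit circle onto $[0,\bar\mu]$, and the set $0<|z|\le1$ onto $\mathbb C$. The matrix polynomial $z^NT(\mu(z))$ has spectral radius at most one on the circle. By Lemma 2.2,

$$\rho\big(T(\mu(z))\big)\le|z|^{-N}\qquad(0<|z|\le1).$$

If $|z|=e^{-u}$, then $4|\mu(z)|/\bar\mu\ge(1-|z|)^2/|z|=4\sinh^2(u/2)\ge u^2$. Therefore

$$\rho(T(\mu))\le\exp\big(2N\sqrt{|\mu|/\bar\mu}\big)\qquad(\mu\in\mathbb C).$$

Now $(I-T(\mu))/\mu$ is a matrix polynomial whose value at zero is $H$. Applying Lemma 2.2 to it on the disc $|\mu|\le\bar\mu/N^2$ gives $\Lambda\le(1+e^2)N^2/\bar\mu$. Let $\bar\mu$ increase to $\mu_{\rm cyc}$. □

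No a priori rule has a loss of smaller order. The proof uses steps at the zeros of a Chebyshev polynomial, as in Richardson's method [13]. We place them so close to instability that the small gap in (5.2) decides convergence.

**Theorem 6.2** *Let $N\ge6$. Every rule for the cyclic method with $b(m)\le c_0m^2$ for all large $m$ has loss at least*

$$\frac1{\sin^2\frac{\pi}{2(N-4)}}\ \ge\ \frac{4(N-4)^2}{\pi^2}.$$

*Proof* Multiply the pairs (5.2) by a fixed $\kappa>0$ so that all their norms are at most $1/2$. Let $S=(S_1,S_2)$ and $S'=(S_1',S_2')$ be two of the scaled pairs. Put

$$a=4-2\kappa^2,\qquad a'=4-2\kappa^2(1-\varepsilon_0).$$

Since $\kappa^2\le\Lambda(S,S)\le1/2$, we have $0<a<a'$. The number $4-2\Lambda(S,S')$ is at most $a$ if $S=S'$, and at least $a'$ otherwise.

For small $\delta>0$, define the first four equations by

$$H_{2r-1}=(I+S_r)\otimes\delta(I-S_r'),\qquad H_{2r}=(I-S_r)\otimes\delta(I+S_r'),\qquad r=1,2 .$$

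For each $r$ these two matrices commute, and their sum is $2\delta(I-S_r\otimes S_r')$. Thus $V_r=(I-\mu H_{2r})(I-\mu H_{2r-1})$ is symmetric positive definite for $0\le\mu\le2$ and small $\delta$. The product $V_2V_1$ is similar to $V_1^{1/2}V_2V_1^{1/2}$. Expanding this symmetric matrix gives

$$\rho(V_2V_1)=1-\mu\delta\big(4-2\Lambda(S,S')\big)+O(\mu^2\delta^2), \tag{6.1}$$

with an absolute implied constant.

Let $k=N-4$, and let $\tau_k$ be the Chebyshev polynomial of degree $k$. Put

$$\omega=1-\cos\frac\pi k,\qquad \eta=\delta\omega\,\frac{a+a'}2,\qquad x_0=\cos\Big(\frac1k\arccos\frac1{1+\eta}\Big).$$

The polynomial $q(\mu)=(1+\eta)\tau_k(x_0-\mu)$ satisfies $q(0)=1$. Its zeros $\nu_1,\dots,\nu_k$ are positive, because $x_0$ exceeds the largest zero of $\tau_k$. Define the remaining equations by $A_{4+i}=I$ and $B_{4+i}=\nu_i^{-1/2}I$. Then $H\succ0$ and

$$T(\mu)=q(\mu)V_2V_1 .$$

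We now let $\delta\to0$, so that $x_0\to1$. All estimates below are uniform in $S$, $S'$ and $m$.

Suppose $S=S'$. At $\mu_1=x_0-\cos(\pi/k)=\omega-o(1)$ we have $|q|=1+\eta$. By (6.1),

$$\rho(T(\mu_1))\ge1+\tfrac12\delta\omega(a'-a)-o(\delta)>1 .$$

Hence $\mu_{\rm cyc}\le\omega$.

Suppose $S\ne S'$, and let $0<\mu\le1+x_0$. Then $|q(\mu)|\le1+\eta$, and $\rho(V_2V_1)<1$ by (6.1). So $\rho(T(\mu))<1$ wherever $|q(\mu)|\le1$.

On $[0,\mu_1]$, the polynomial $q$ decreases from $1$ to $-(1+\eta)$, and it crosses $-1$ at a point tending to $\omega$. Thus $|q(\mu)|>1$ forces $\mu\ge\omega-o(1)$. At such points,

$$\rho(T(\mu))\le1-\tfrac12\delta\omega(a'-a)+o(\delta)<1 .$$

Hence $\mu_{\rm cyc}\ge1+x_0$.

The left coefficients depend only on $S$, and the right ones only on $S'$ and $\delta$. The exponents in the summary take at most $16$ values. Lemma 2.1 gives a loss of at least $(1+x_0)/\omega$. As $\delta\to0$, this tends to $2/\omega=\sin^{-2}(\pi/(2k))$. □

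## 7 Examples

Both examples are computed exactly.

*Example 7.1* Let $m=n$ and $N=2n$. Prescribe every column and every row of $X$:

$$A_i=I,\quad B_i=e_i,\qquad A_{n+i}=e_i^T,\quad B_{n+i}=I,\qquad i=1,\dots,n.$$

Then $H=2I$. In Algorithm 1 we may take $Z=I/n$, which gives $c_i=1$, $c_{n+i}=1/n$ and $\widehat L=\sqrt{2N}$. The upper limits for the step in (1.2) are as follows.

| | First bound in (1.4) | Other bounds in (1.4) | Algorithm 1 | Exact |
|---|---|---|---|---|
| General $n$ | $2/(n+1)^2$ | $1/n$ | $1/\sqrt n$ | $1$ |
| $n=100$ | $2/10201$ | $0.01$ | $0.1$ | $1$ |

*Example 7.2* Take two scalar equations with $H_1=1$. If $H_2=5$, the cyclic method converges exactly for $\mu\in(0,6/5)$, while $2/L=2/5$. If $H_2=6$, it converges exactly for

$$\mu\in(0,1/2)\cup(2/3,7/6).$$

A moderate change in one coefficient thus opens a gap that cuts the initial interval short. This is the mechanism used in Theorem 6.2.

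## 8 Conclusion

The conservatism observed in [2, 3] can be reduced, but no deterministic rule using $o(m^2)$ bits about the left coefficients removes it. The best worst-case factor has order $\sqrt N$ for the simultaneous method, attained by Algorithm 1. It has order $N^2$ for the initial convergence interval of the cyclic method, attained by $2/L$.

The lower bounds do not apply to procedures that pass full matrices between the two sides, such as power iteration or line search. The sharp constants remain open. For the simultaneous method with summaries of bounded length, our bounds differ asymptotically by a factor of four. For two equations we have proved only a very small gap $\varepsilon_0$, while Theorem 3.1 gives the upper bound $\sqrt2$.
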